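# The Exact Failure Probability of Distance Node Labeling on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph encoding methods for link prediction label each node by its distances to a target pair and then apply a graph neural network (GNN). Their standard guarantee says that, for $3\le r\le\sqrt{2\log n}$, about $(\frac12+\epsilon)\log_{r-1}n$ layers separate pairs taken from two independent random $r$-regular graphs, except with probability $o(1/n)$. In this work, we determine the failure probability and remove the degree restriction. With $\frac12\log_{r-1}(n\log n)+O(1)$ layers and $3\le r=o(\sqrt n)$, the failure probability is asymptotic to the probability that both pairs lie in clique components. No invariant encoding of the enclosing subgraph can do better. For cubic graphs the value is $(64/81+o(1))n^{-8}$. For larger degrees the failure probability is exponentially small in $n$. The results also hold for truncated distance labels, and give a trade-off between hop, distance bound and depth that is sharp up to an additive constant.

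## Introduction

Link prediction asks whether two nodes of a network should be joined. A message passing GNN is a natural tool for this task, but it is no stronger than the 1-dimensional Weisfeiler-Lehman (1-WL) test (Xu et al. 2019). On a regular graph without attributes, it gives every node the same embedding.

Subgraph encoding methods avoid this obstacle by supplying distances to the target pair as input features (Zhang and Chen 2018; Li et al. 2020; Zhang et al. 2021). Fang et al. (2026) justify this approach by their Theorem 1, which adapts Theorem 3.3 of Li et al. (2020). For two independent uniform $r$-regular graphs on $n$ nodes with $3\le r\le\sqrt{2\log n}$, it provides a GNN of depth at most $\lceil(\frac12+\epsilon)\log_{r-1}n\rceil$ that separates two given pairs with probability $1-o(1/n)$.

This guarantee leaves three questions open. First, it does not say how often the GNN really fails, and its error term is too large for a union bound over candidate links. Second, it allows only very small degrees. Finally, it assumes exact distances, whereas the bicentric sphere node labeling (BSNL) of Fang et al. truncates them.

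Our contributions address these questions. First, we find the asymptotic failure probability for every $3\le r=o(\sqrt n)$, and show that the formula breaks down at $r\sim\sqrt n$. Second, we prove exponential bounds for all larger $r\le n/2$, and reach $r\le n-4$ by complementation. Finally, we identify one combination of hop, distance bound and depth that governs when these bounds are attained, and locate its threshold up to an additive constant.

## Preliminaries

In this section, we fix the model. Let $G$ be a uniformly random simple $r$-regular graph on a set $V$ of $n$ nodes, where $r\ge3$ and $nr$ is even. Put $b=r-1$, and write $\deg(x,A)$ for the number of neighbors of $x$ in $A$. Logarithms without a base are natural. Parameters may depend on $n$, and inequalities are asserted for sufficiently large $n$.

**Definition 1 (Enclosing subgraph).** *Fix distinct nodes $u,v$. The level $\rho(x)$ of a node is its distance to $\{u,v\}$. Let $S_i$ and $B_i$ be the sets of nodes of level exactly $i$ and at most $i$, and let $B_\infty=\bigcup_iB_i$. For $1\le h\le\infty$, the $h$-hop enclosing subgraph is $G[B_h]$.*

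**Definition 2 (Admissible labeling).** *For $1\le D_T\le\infty$ and $s\in\{u,v\}$, let $l_s(x)=\min\{\mathrm{Dist}(x,s),D_T\}$, with distances measured in $G[B_h]$. An admissible label is a fixed function of $(l_u(x),l_v(x))$ that reveals $\min\{l_u(x),l_v(x)\}$. If $r>n/3$, it must also reveal whether $x=u$.*

The pair $(l_u,l_v)$ is the bounding distance node labeling of Fang et al. (2026), and it is admissible. So is BSNL, where $D_T=h+1$, and so is 0-1 labeling when $r\le n/3$. Exact distances on the whole graph correspond to $h=D_T=\infty$. All labelings below are admissible.

**Definition 3 (Failure probability).** *Let $\chi^0(x)$ be the label of $x$. Let $\chi^{k+1}(x)$ consist of $\chi^k(x)$ and the multiset of colors $\chi^k(y)$ of its neighbors in $G[B_h]$. The output at depth $L\ge1$ is $(\chi^L(u),\chi^L(v))$. We write $P_{\rm fail}$ for the probability that fixed pairs in two independent copies of $G$ have equal outputs.*

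The embedding $[z^L(u)\|z^L(v)]$ of an $L$-layer GNN is a function of this output, and a suitable 1-WL-GNN makes that function injective (Xu et al. 2019). Thus $P_{\rm fail}$ is the failure probability of the best GNN of depth $L$. By symmetry, it does not depend on the chosen pairs.

## Failure Probability of Bounding Distance Node Labeling

In this section, we state the results. Define the *reach* $\tau$ and its critical value $\tau^*$ by

$$\tau=\min\Big\{h,\ L,\ \Big\lfloor\frac{L+D_T}{2}\Big\rfloor\Big\},\qquad \tau^*=\frac12\log_{r-1}(n\log n).$$

### Exact Failure Probability

Let $p_{n,r}$ be the probability that $u$ and $v$ lie in a common clique $K_{r+1}$. On this event the enclosing subgraph is that clique. Every isomorphism-invariant encoding of it therefore fails with probability at least $p_{n,r}^2$. For $r=o(\sqrt n)$, the Appendix shows that

$$p_{n,r}\sim\binom{n-2}{r-1}(r!)^{r+1}\frac{((n-r-1)r-1)!!}{(nr-1)!!}=\Big(\frac rn\Big)^{(r^2-r+2)/2}e^{O(r^2)}.\tag{1}$$

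**Theorem 1.** *There is an absolute constant $C$ such that the following hold whenever $3\le r\le n/2$ and $\tau\ge\tau^*+C$.*

1. *If $r=o(\sqrt n)$, then $P_{\rm fail}=(1+o(1))\,p_{n,r}^2$.*
2. *If $r=\Omega(\sqrt n)$, then $P_{\rm fail}\le e^{-n/3}$. If $n=(r-1)^2+2$, then also $P_{\rm fail}\ge e^{-O(n)}$.*
3. *If $r\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$, then $P_{\rm fail}\le n^{-\Omega(n)}$. For bounded $L$ and any $r$, we have $P_{\rm fail}\ge n^{-O(n)}$.*

Take $h=D_T=\infty$ and $L=\lceil\tau^*+C\rceil$. In the degree range of Fang et al., this depth is below $(\frac12+\epsilon)\log_{r-1}n$, so Theorem 1 implies their Theorem 1. For fixed $r$, their error term $o(1/n)$ becomes an explicit constant times $n^{-(r^2-r+2)}$.

### Failure of Small Reach

**Theorem 2.** *Let $3\le r\le n/2$ and $\tau\le\tau^*-7$. Suppose that $h\ge L$ or $h\le D_T$. Then $P_{\rm fail}\ge n^{-5/2}$. If moreover $\min\{h,D_T\}\le L$, then $P_{\rm fail}\ge n^{-1/2}$.*

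Theorem 1 and (1) give $P_{\rm fail}=O(n^{-8})$ for all $3\le r\le n/2$. Hence, under the hypothesis on $h$, the reach needed for the optimal failure probability is $\tau^*+O(1)$.

### Proper Distance Bound

The hypothesis on $h$ covers both the whole graph and BSNL. For $D_T=1$ on the whole graph, the least depth achieving failure probability $o(1/n)$ is $\log_{r-1}(n\log n)+O(1)$. For BSNL the reach is $\min\{h,L\}$, as it is for every larger distance bound. Thus $D_T=h+1$ attains the optimal failure probability at the same hop and depth as exact distances, up to an additive constant.

### Extensions

**Corollary 1 (All pairs).** *Under the hypotheses of Theorem 1, with probability $1-O(n^{-4})$, every pair of the first graph is separated from every pair of the second.*

**Corollary 2 (Arbitrary second graph).** *For each integer $K\ge1$ there is a constant $C_K$ with the following property. Let $3\le r\le n/2$ and $\tau\ge\tau^*+C_K$. Fix any pair in any connected $r$-regular graph on $V$. Its output equals that of $(u,v)$ in $G$ with probability at most $n^{-Kr^2}+e^{-n/6}$.*

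**Corollary 3 (Remaining degrees).** *Let $n/2<r\le n-4$ and $\bar r=n-1-r$. If $h\ge2$ and $L\ge\log_{\bar r-1}(n\log n)+2C+3$, then part 1 and the upper bounds in parts 2 and 3 of Theorem 1 hold with $\bar r$ in place of $r$.*

## Overall Framework of the Proof

In this section, we introduce the tools and reduce the main upper bounds to one proposition. The remaining proofs are in the Appendix.

### Level Profile

Run the refinement of Definition 3 on all of $G$, starting from $\psi^0(x)=\rho(x)$, with an extra mark on $u$ if $r>n/3$. Call $\Psi_k=(\psi^k(u),\psi^k(v))$ the *profile*. Below, "determines" refers to a map that does not depend on the graph.

**Lemma 1.** *(a) The output determines $\Psi_k$ for every $k\le\tau$.*

*(b) For $k\ge1$, the profile $\Psi_{s+k}$ determines the multiset of $\psi^k$-colors on $B_s$.*

*(c) For $k\ge1$, we have $|B_{3k}|\ge\min\{kr,|B_\infty|\}$.*

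*Proof.* (a) For $x\ne u,v$, the level of $x$ is one more than the least level of a neighbor. By induction, $\chi^k(x)$ determines $\min\{\rho(x),D_T+k\}$. With $k_0=\max\{0,\tau-D_T\}$, it follows that $\chi^{k_0}$ determines $\psi^0$ on $B_\tau$. Since $\tau\le h$, a second induction shows that $\chi^{k_0+i}$ determines $\psi^i$ on $B_{\tau-i}$. Finally, $k_0+\tau\le L$.

(b) Let $l\ge1$. The multiset of $\psi^{l+1}$-colors on $S_i$ gives the number of edges from $S_i$ to each $\psi^l$-class in $S_{i+1}$. The color of that class records how many neighbors each member has in $S_i$. Dividing gives the size of the class. Iterate from $i=0$.

(c) If $S_{3k}$ is empty, then $B_{3k}=B_\infty$. Otherwise choose one node at each of the levels $0,3,\dots,3k-3$. Their closed neighborhoods are disjoint subsets of $B_{3k}$. ∎

### Breadth-First Exploration

Give each node $r$ half-edges. Generate $G$ from a perfect matching of half-edges, chosen uniformly among those that yield a simple graph. A *step* reveals the partner of one *free* half-edge, meaning one whose partner is still unknown.

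**Lemma 2.** *Let $r+1\le n/8$. Condition on any revealed pairs. As long as at most $nr/8$ pairs are revealed in total, the following hold.*

*(a) The next partner belongs to a given set of $s$ nodes with probability at most $2s/n$.*

*(b) Any outcome of at most $N$ further steps is at most $e^{4(r+1)N/n}$ times as likely as under a uniform perfect matching of the free half-edges.*

*Proof.* We use a standard switching; compare Lemma 2.3 in the arXiv version of Liebenau and Wormald (2024). Suppose $k$ pairs are revealed. Consider a simple completion that pairs two given free half-edges $a,a'$, at nodes $x,x'$.

Choose an unrevealed ordered pair $(e,e')$ of the completion, with $e$ outside the closed neighborhood of $x$ and $e'$ outside that of $x'$. There are at least $d=nr-2k-2r(r+1)\ge nr/2$ choices. Replacing $aa',ee'$ by $ae,a'e'$ gives another simple completion, from which the original and the choice can be recovered.

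Hence $aa'$ has conditional probability at most $1/d$, which proves (a). Part (b) follows from $(nr-2k-1)/d\le1+4(r+1)/n$. ∎

We explore $G$ breadth-first, with $u$ and $v$ initially discovered. *Processing* a node reveals the partners of its free half-edges. A step is a *collision* if the partner belongs to a node already discovered. Let $Z_i$ be the number of collisions made in processing $B_i$.

Every other step discovers a node. Counting half-edges at $B_i$ gives $r|B_i|\le2(|B_i|-2)+|S_{i+1}|+2Z_i$, so

$$|S_{i+1}|\ge(r-2)|B_i|-2Z_i.\tag{2}$$

### Spread of the Profile

Outside two exceptional events, every value of the profile is very unlikely. The first event is that the pair lies in small components. The second is that almost all nodes have the same positive degree into a small ball. Put $a^*=n/r^{0.9}$.

**Proposition 1.** *For each integer $K\ge1$ there are constants $C_K,c>0$ and an integer $M\ge2$ with the following property. Let $3\le r\le n/2$ and $\mathcal C=\{|B_\infty|\le\min(Mr,a^*)\}$. There is an event $\mathcal J$ such that:*

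*(a) For every $k\ge\tau^*+C_K$ and every value $\omega$,*
$$\Pr[\Psi_k=\omega\text{ and neither }\mathcal C\text{ nor }\mathcal J\text{ occurs}]\le n^{-Kr^2}+n^{-cn}.$$

*(b) $\Pr[\mathcal J]\le e^{-n/5}$. If $r=o(\sqrt n)$, then $\Pr[\mathcal J]=o(p_{n,r})$.*

*(c) If $r=o(\sqrt n)$, then $\Pr[\mathcal C]\sim p_{n,r}$. If $r=\Omega(\sqrt n)$, then $\Pr[\mathcal C]\le2r^{-r^2/8}$.*

Take $K=2$. By Lemma 1(a), equal outputs force equal profiles. Distinguishing whether both graphs are exceptional, we obtain

$$p_{n,r}^2\le P_{\rm fail}\le\Pr[\mathcal C\cup\mathcal J]^2+2\big(n^{-2r^2}+n^{-cn}\big).\tag{3}$$

If $r=o(\sqrt n)$, then (1) gives $p_{n,r}^2\ge n^{-3r^2/2}$, so the last term is $o(p_{n,r}^2)$. This proves part 1 of Theorem 1. If $r=\Omega(\sqrt n)$, the right side of (3) is $O(e^{-2n/5})$, which proves the upper bound in part 2.

## Related Work

In this section, we review the closest results and the ideas that we borrow.

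### Distance Labeling Methods

Zhang and Chen (2018) introduced double-radius labels, and Zhang et al. (2021) developed a general theory of labeling. Guarantees of the kind proved by Li et al. (2020) also hold for nested GNNs (Zhang and Li 2021) and multi-hop GNNs (Feng et al. 2022). The latter work bounds the failure probability for two given roots by $o(n^{-3/2})$. All of these guarantees assume $r=O(\sqrt{\log n})$. The exchange of distance bound for layers in Lemma 1(a) is the idea behind Theorem 3 of Fang et al. (2026).

### Identification of Random Regular Graphs

Bollobás (1982) distinguished nodes by their distance sequences, and our use of breadth-first exploration follows that line of work. For fixed degree, Mossel and Sun (2015) found the radius $\tau^*+O(1)$ for reconstructing a graph from the isomorphism types of its balls. The expression $\tau^*$ is thus due to them. Their invariant is the full isomorphism type of a ball, which message passing does not provide.

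Isaev et al. (2026) proved that, for $r$ between a large constant and $n/2$, color refinement from any nontrivial partition separates all nodes within $2\,\mathrm{diam}(G)+3$ rounds, with probability $1-o(1)$. In Lemma 4 we borrow their plan of first producing many classes of comparable size and then using degrees into those classes. None of these results determines the failure probability.

## Conclusion

Once the reach exceeds $\frac12\log_{r-1}(n\log n)$ by a constant, a GNN with truncated distance labels is asymptotically as reliable as a complete isomorphism test on the enclosing subgraph, for all $3\le r=o(\sqrt n)$. For larger $r\le n/2$ it fails with exponentially small probability. We have not optimized the additive constant. For general degrees with $r=\Omega(\sqrt n)$ and $r=n^{1/2+o(1)}$, our bounds at bounded depth determine $\log(1/P_{\rm fail})$ only within a factor $O(\log n)$.

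## References

- Bollobás, B. 1982. Distinguishing vertices of random graphs. *Annals of Discrete Mathematics*, 13: 33–49.
- Fang, Z.; Tan, S.; Fang, Q.; Li, Z.; and Gao, Q. 2026. Subgraph encoding with bicentric sphere node labeling and pooling for link prediction. In *AAAI*.
- Feng, J.; Chen, Y.; Li, F.; Sarkar, A.; and Zhang, M. 2022. How powerful are K-hop message passing graph neural networks. In *NeurIPS*.
- Isaev, M.; Makai, T.; McKay, B. D.; Prałat, P.; Tan, J.; and Zhukovskii, M. 2026. Canonical labelling of random regular graphs. In *ICALP*, 114:1–114:23. arXiv:2602.17567.
- Li, P.; Wang, Y.; Wang, H.; and Leskovec, J. 2020. Distance encoding: Design provably more powerful neural networks for graph representation learning. In *NeurIPS*.
- Liebenau, A.; and Wormald, N. 2024. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *Journal of the European Mathematical Society*, 26: 1–40. arXiv:1702.08373.
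- McKay, B. D.; and Wormald, N. C. 1991. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. *Combinatorica*, 11: 369–382.
- Mossel, E.; and Sun, N. 2015. Shotgun assembly of random regular graphs. arXiv:1512.08473.
- Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? In *ICLR*.
- Zhang, M.; and Chen, Y. 2018. Link prediction based on graph neural networks. In *NeurIPS*.
- Zhang, M.; and Li, P. 2021. Nested graph neural networks. In *NeurIPS*.
- Zhang, M.; Li, P.; Xia, Y.; Wang, K.; and Jin, L. 2021. Labeling trick: A theory of using graph neural networks for multi-node representation learning. In *NeurIPS*.

## Appendix

Let $g(n,r)$ count the labeled $r$-regular graphs on $n$ nodes. For $r=o(\sqrt n)$, McKay and Wormald (1991) proved

$$g(n,r)=\frac{(nr-1)!!}{(r!)^n}\exp\Big(-\frac{r^2-1}{4}-\frac{r^3}{12n}+O\Big(\frac{r^2}{n}\Big)\Big).\tag{4}$$

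For $1\le r\le n-2$ and $\lambda=r/(n-1)$, Liebenau and Wormald (2024) completed the proof that

$$g(n,r)\sim\sqrt2\,e^{1/4}\big(\lambda^\lambda(1-\lambda)^{1-\lambda}\big)^{\binom n2}\binom{n-1}{r}^n.\tag{5}$$

Besides Chernoff bounds, we use two elementary facts.

**(F1)** Every point probability of a binomial variable with variance $\sigma^2$ is at most $1/\sigma$. Also, $\Pr[\mathrm{Bin}(r,\theta)=k]\le1/2$ for $1\le k\le r-1$.

**(F2)** An event for a uniform $k$-subset of an $N$-set is at most $N+1$ times as likely as when elements are included independently with probability $k/N$. This holds because $k$ is a mode of $\mathrm{Bin}(N,k/N)$.

### Proposition 1 for Small Degrees

Fix $K$ and put

$$i_0=108K,\quad\Lambda=Kr^2\log n,\quad j=i_0+\lceil\log_b\Lambda\rceil,\quad t=\Big\lceil\frac{\log_bn+j+i_0}{2}\Big\rceil+30.$$

Since $r\le b^2$, we have $j=\log_b\log n+O_K(1)$ and $t=\tau^*+O_K(1)$. Choose $\alpha=\alpha(K)\in(0,1/10]$ so that $r\le n^\alpha$ implies $b^{j+1}\le n^{1/5}$ and $b^{t+2}\le n^{3/5}$. Set $M=\lceil16K/\alpha\rceil\ge36K$.

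In this subsection $r\le n^\alpha$, so $j<t$ and $Mr\le a^*$. We take $\mathcal J=\emptyset$ and prove part (a). It suffices to treat $k=t+1$.

**Step 1: Growth.** Always $|B_i|\le6b^i$, so processing $B_i$ takes at most $9b^{i+1}$ steps. By Lemma 2(a), for $i<t$ the count $Z_i$ is dominated by a binomial variable of mean $\mu_i=108b^{2i+2}/n$. Note that $\mu_j\le n^{-1/2}$. Thus, except with probability $n^{-3Kr^2/2}+tn^{-2Kr^2}$,

$$Z_j\le3Kr^2,\qquad Z_i\le e^2\mu_i+2\Lambda\quad(j\le i<t).\tag{6}$$

Outside $\mathcal C$, Lemma 1(c) gives $|B_{i_0}|\ge36Kr$. Condition on any history of processing $B_{t-1}$ that satisfies this inequality and (6).

Since $r\le3(r-2)$, inequality (2) gives, for $i\le j$,

$$|S_{i+1}|\ge(r-2)(|B_i|-18Kr),\qquad|B_{i+1}|-18Kr\ge b(|B_i|-18Kr).$$

Put $m=|S_j|$. The first inequality gives $m\ge|B_{j-1}|/2$, and the second gives $|B_j|\ge18Kr\,b^{j-i_0}$. With the definition of $t$, these yield

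$$|B_j|\le3m,\qquad m\ge18b^{j-i_0}\ge18\Lambda,\qquad mb^{2(t-j)}\ge18nr^{30}.\tag{7}$$

**Step 2: Disjoint sets of descendants.** Call $x'\in S_{i+1}$ a *child* of $x\in S_i$ if $x$ is its only neighbor in $S_i$. Put $F_j=S_j$, and let $F_{i+1}$ be the set of children of nodes of $F_i$.

The nodes of $F_i$ have $b|F_i|$ half-edges besides those through which they were discovered. At most $2Z_i$ of these lie in collisions. The others discover distinct nodes, of which at most $Z_i$ have a second neighbor in $S_i$. Hence $|F_{i+1}|\ge b|F_i|-3Z_i$, and (6) gives

$$|F_t|\,b^{j-t}\ge m-3\sum_{i=j}^{t-1}Z_ib^{j-i-1}\ge m-6\Lambda-O(b^{t+j}/n)\ge m/2.$$

For $y\in S_j$, let $T_y$ be its set of descendants in $S_t$. These sets partition $F_t$, and each has size at most $b^{t-j}$. So at least $m/3$ nodes $y$ satisfy $|T_y|\ge b^{t-j}/4$. Call them *heavy*.

**Step 3: A given profile permits few vectors.** Define $Y(x)=\deg(x,S_t)$ on $S_t$. At levels $j,\dots,t-1$, let $Y(x)$ be the sum of $Y$ over the children of $x$. By downward induction, $\psi^{t+1-i}(x)$ determines $Y(x)$ for $x\in S_i$.

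Suppose $\Psi_{t+1}=\omega$. For $1\le i\le j$, the $\psi^{t+1-i}$-color of a node of $S_i$ is among the at most $r$ colors recorded in the $\psi^{t+2-i}$-color of the node that discovered it. Therefore $(Y(y))_{y\in S_j}$ belongs to a list of at most $r^{|B_j|}\le r^{3m}$ vectors. The list depends only on $\omega$ and the history.

**Step 4: Each vector is unlikely.** Let $H$ be the set of free half-edges at $S_t$, and let $H_y$ be the set of those at $T_y$. Then $|H_y|=b|T_y|$ and $mb^{t-j+1}/2\le|H|\le9b^{t+1}$. If $R\subseteq H$ is the set of half-edges matched within $H$, then $Y(y)=|R\cap H_y|$.

By Lemma 2(b), at the cost of a factor $1+o(1)$ we may process $S_t$ using a uniform matching. Put $\nu=|H|^2/(10nr)$, so that $\nu\ge8m$ by (7).

Each of the first $\lfloor|H|/4\rfloor$ steps stays within $H$ with conditional probability at least $|H|/(2nr)$. Hence $\Pr[|R|<\nu]\le e^{-\nu/8}\le e^{-m}$. Every step stays within $H$ with conditional probability at most $2|H|/(nr)=o(1)$. Hence

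$$\Pr[|R|>|H|/2]\le2^{|H|}\big(2|H|/(nr)\big)^{|H|/4}\le e^{-m}.$$

Now condition on a value of $|R|$ in $[\nu,|H|/2]$. By symmetry, $R$ is a uniform subset of that size. By (F2), at the cost of a factor $nr+1$ we may replace the $Y(y)$ by independent binomial variables. For heavy $y$, the variance is at least

$$\frac{b^{t-j+1}}4\cdot\frac{|H|}{20nr}\ge\frac{mb^{2(t-j)}}{160n}\ge r^{28}.$$

By (F1), the probability that the vector belongs to the list is at most

$$(1+o(1))\big(2e^{-m}+(nr+1)r^{3m}r^{-14m/3}\big)\le n^2e^{-18\Lambda}.$$

Adding the probability that (6) fails gives a total below $n^{-Kr^2}$. ∎

### Degrees into a Partition

**Lemma 3.** *Let $3\le r\le n/2$. Fix a partition of $V$ into nonempty sets $V_1,\dots,V_q$, and fix $W\subseteq V$. The probability that $\deg(x,V_l)$ takes prescribed values for all $x\in W$ and all $l$ is at most*

$$e^{O_q(n)}\Big(r\prod_{l=1}^q\frac{n}{r|V_l|}\Big)^{|W|/2}.$$

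*Proof.* Consider the binomial random graph with edge probability $\lambda=r/(n-1)\le2/3$. Conditioned on being $r$-regular, it has the law of $G$. By (5), it is $r$-regular with probability

$$\Theta(1)\Pr[\mathrm{Bin}(n-1,\lambda)=r]^n\ge e^{-O(n)}r^{-n/2}.$$

Give the $i$-th node of $V_l$ the key $i/|V_l|$. Take the nodes in order of nonincreasing key, and reveal the edges from each node to later nodes. A node with key $\kappa$ has at least $\kappa|V_l|-1$ later nodes in $V_l$. By (F1), every point probability of $\mathrm{Bin}(N,\lambda)$ is at most $3((N+1)\lambda)^{-1/2}$, including when $N=0$.

Given the past, a node of $W$ therefore meets its $q$ requirements with probability at most $\prod_l3(\kappa\lambda|V_l|)^{-1/2}$. Any other node has degree $r$ with probability at most $3(\kappa\lambda n/q)^{-1/2}$.

The product of all inverse keys is $\prod_l|V_l|^{|V_l|}/|V_l|!\le e^n$. Multiply the bounds over all nodes and divide by the probability of regularity. ∎

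Fix $\gamma>0$. An *$s$-seed* is a union $A\subseteq B_s$ of $\psi^1$-classes such that

$$\min\{|A|,\,n-|A|\}\ge n^{1+\gamma}/r.\tag{8}$$

**Lemma 4.** *There is $c=c(\gamma)>0$ such that, for $3\le r\le n/2$ and all $s$ and $\omega$,*
$$\Pr[\Psi_{s+5}=\omega\text{ and an }s\text{-seed exists}]\le n^{-cn}.$$

*Proof.* We may assume $r\ge n^\gamma$, since otherwise (8) is impossible. Put $q=1+\lceil4/\gamma\rceil$. Call a graph *spread* if, for every set $A$ satisfying (8), each value of $\deg(\cdot,A)$ is taken at fewer than $n/(2q)$ nodes.

Apply Lemma 3 to $A$ and its complement, and sum over $A$, $W$ and the common value. The probability that $G$ is not spread is at most

$$n4^ne^{O(n)}(2n^{-\gamma})^{n/(4q)}\le n^{-\gamma n/(5q)}.$$

If no spread graph with profile $\omega$ has an $s$-seed, we are done. Otherwise fix such a graph $G_0$ and a seed $A$. Greedily group the values $0,\dots,r$ into sets $I_1,\dots,I_q$ so that each $V_l=\{x:\deg(x,A)\in I_l\}$ has at least $n/(2q)$ nodes. This is possible because each of the first $q-1$ groups can be closed before reaching $n/q$ nodes.

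In any other graph, define $A$ by the same $\psi^1$-colors and $V_l$ by the same $I_l$. The *type* of $x$ consists of its part and the vector $(\deg(x,V_l))_l$. It is determined by $\psi^3(x)$. All nodes outside $B_{s+2}$ have one fixed type, since they and their neighbors have degree zero into $A$.

By Lemma 1(b), every graph with profile $\omega$ has the same multiset of types as $G_0$. There are at most $n!$ assignments of these types to $V$, and each fixes a partition and all degrees into it. By Lemma 3 and $r^{q-1}\ge n^4$, their total probability is at most $n!\,e^{O_q(n)}n^{-2n}\le n^{-n/2}$. ∎

Let $A_1=B_1$ if $r\le n/3$, and otherwise let $A_1$ be the closed neighborhood of $u$. This is a union of $\psi^1$-classes with $r+1\le|A_1|\le3n/4$. If $r\ge n^{1/2+\epsilon}$, it is a 1-seed for $\gamma=\min\{\epsilon,1/4\}$. Lemmas 1(a) and 4 now prove the upper bound in part 3 of Theorem 1.

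### Proposition 1 for Large Degrees

Let $r>n^\alpha$ and $\gamma=\alpha/10$, so that $n^{1+\gamma}/r\le a^*=o(n)$. If $r+1>a^*$, then $\mathcal C$ is empty and $A_1$ is a 1-seed. The proposition then follows from Lemma 4 with $\mathcal J=\emptyset$. Assume henceforth that $r+1\le a^*$, which gives $r\le n^{1/1.9}$.

**Growth.** For $r+1\le a\le a^*$, let $E_a$ be the event that $|B_i|=a$ and $|B_{i+1}|\le\sqrt r\,a$ for some $i$. On $E_a$, inequality (2) forces at least $ra/3$ collisions among the first $ra$ steps, each made while at most $\sqrt r\,a$ nodes are discovered. Lemma 2(a) gives

$$\Pr[E_a]\le2^{ra}(2r^{-0.4})^{ra/3}\le r^{-ra/8}.$$

The event $\mathcal C$ implies $E_a$ for $a=|B_\infty|$. Thus $\Pr[\mathcal C]\le2r^{-r^2/8}$, which is the second assertion of (c).

Except with probability $2r^{-Mr^2/8}\le n^{-Kr^2}$, no $E_a$ with $a\ge Mr$ occurs. Suppose this is so and that $\mathcal C$ fails. By Lemma 1(c), either $|B_{3M}|>a^*$ or $|B_{3M}|\ge Mr$. From level $3M$ on, the balls grow by a factor of at least $\sqrt r$ until their size exceeds $a^*$. So the last index $i^*$ with $|B_{i^*}|\le a^*$ is less than $s=3M+\lceil2/\alpha\rceil$.

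**Part (a).** Let $\mathcal J$ be the event that, for some $i$ with $|B_i|\le a^*$ and some $d\ge1$, at least $0.9n$ nodes outside $B_i$ have exactly $d$ neighbors in $B_i$.

If $|B_{i^*+1}|\le0.95n$, then $B_{i^*+1}$ is an $s$-seed. Otherwise $|S_{i^*+1}|\ge0.9n$, and we split this set by degree into $B_{i^*}$. Outside $\mathcal J$, every class has fewer than $0.9n$ nodes. Some union of classes then has size between $0.05n$ and $0.95n$, and is an $s$-seed. Lemma 4 proves (a), provided $C_K\ge s+5$.

**Part (b).** Fix $i\le n$ and $d$. We may assume $d<r$, since $B_i$ has at most $ra^*$ half-edges. Condition on a history in which $S_i$ is about to be processed and $|B_i|\le a^*$. Passing to a uniform matching costs a factor $e^{O(r^2a^*/n)}=e^{o(n)}$ by Lemma 2(b).

Consider the set of half-edges outside $B_i$ that are matched into $B_i$. Given its size, this set is uniform. By (F2), a further factor $nr+1$ lets us treat the degrees into $B_i$ as independent binomial variables. Each equals $d$ with probability at most $1/2$ by (F1). So at least $0.9n$ of them equal $d$ with probability at most $e^{-0.32n}$. Summing over $i$ and $d$ gives $\Pr[\mathcal J]\le e^{-n/5}$.

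Now let $r=o(\sqrt n)$. Since $|B_2|=o(n)$, only $i\ge2$ can contribute. The same conditional estimate therefore gives

$$\Pr[\mathcal J]\le e^{-n/5}\Pr[|B_2|\le a^*].$$

It suffices to show that $\Pr[|B_2|\le a^*]\le p_{n,r}e^{o(n)}$. For $r\le n^{0.49}$ this is immediate, because $p_{n,r}=e^{-o(n)}$ by (1).

Otherwise $a^*\le n^{0.56}$, so there are $e^{o(n)}$ choices for a set $W$ of $\lfloor a^*\rfloor$ nodes that is to contain $B_2$. Fix $W$. Reveal the neighbors of $u$, and then the partners of their $r(r-1)$ free half-edges. If $B_2\subseteq W$, each step is of one of two kinds:

- It pairs two of these half-edges, which has probability at most $2r/n$.
- It pairs one of them elsewhere in $W$, which has probability at most $2a^*/n\le(2r/n)^{1/2}$.

There are at most $2^{r^2}$ sequences of kinds. By (1),

$$\Pr[|B_2|\le a^*]\le e^{o(n)}2^{r^2}(2r/n)^{r(r-1)/2}=p_{n,r}e^{o(n)}.\qquad∎$$

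### Small Components

We prove (1) and the first assertion of Proposition 1(c). Let $r=o(\sqrt n)$, so that $Mr\le a^*$. For $r+1\le m\le Mr$ with $mr$ even, let $w_m$ be the expected number of $m$-sets that contain $u,v$ and have no outgoing edge. By (4), uniformly in $m$,

$$w_m=\binom{n-2}{m-2}\frac{g(m,r)g(n-m,r)}{g(n,r)}\sim\binom{n-2}{m-2}g(m,r)(r!)^m\frac{((n-m)r-1)!!}{(nr-1)!!}.$$

Since $w_{r+1}=p_{n,r}$, this and Stirling's formula prove (1).

Let $m=r+1+k$ with $k\ge1$. Taking complements and using $(em/k)^{k+1}\le e^{2m}$, we get

$$g(m,r)=g(m,k)\le\binom{m(m-1)/2}{mk/2}\le(em/k)^{mk/2}\le\big((em)^re^{2m}\big)^{k/2}.$$

Hence, with $C'=2Me^{2M+1}$,

$$\frac{w_m}{p_{n,r}}\le2n^kg(m,r)(r!)^k(nr/2)^{-rk/2}\le2\eta^k,\qquad\eta=n\Big(\frac{C'r^2}{n}\Big)^{r/2}.$$

If $r\le\log n$, then $\eta=O(n^{-1/2}\log^3n)$. If $r>\log n$, then $\eta\le1/n$, because eventually $C'r^2/n\le e^{-4}$. Therefore

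$$p_{n,r}\le\Pr[\mathcal C]\le\sum_mw_m=(1+o(1))p_{n,r}.$$

This completes the proof of Proposition 1. ∎

### Lower Bounds in Theorem 1

If the output is constant on an event of probability $\beta$, then $P_{\rm fail}\ge\beta^2$. We exhibit such events.

**Part 2.** Let $n=b^2+2$ and $n'=b(b-1)$. Join $u$ to $v$, and join both to a fixed set $A$ of $b$ nodes. Divide the other $n'$ nodes into groups of size $b-1$, with one group joined to each node of $A$. Place any $b$-regular graph on these $n'$ nodes.

Consider the four classes $\{u\}$, $\{v\}$, $A$ and the rest. The label of a node and its degrees into these classes depend only on its class. So all such graphs have the same output.

For $r=O(\sqrt n)$, formula (5) gives $g(n,r)=(en/r)^{nr/2}r^{-n/2}e^{O(n)}$. Both $n/r$ and $n'/b$ equal $b(1+O(1/b))$, and $(nr-n'b)/2=n+O(b)$. Thus $g(n',b)/g(n,r)=b^{-n}e^{O(n)}$. The groups can be chosen in $n'!/((b-1)!)^b=b^ne^{O(n)}$ ways. The event therefore has probability $e^{-O(n)}$.

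**Part 3.** Let $\mathcal G_0$ be the family of $r$-regular graphs containing the edge $uv$. It has probability $r/(n-1)$. Let $\mathcal P_{-1}=\{V\}$, and let $\mathcal P_0$ have classes $\{u\}$, $\{v\}$ and the rest.

Given $\mathcal G_k$ and $\mathcal P_k$, choose a most frequent table $(\deg(x,Q))_{x\in V,Q\in\mathcal P_k}$ in $\mathcal G_k$. Let $\mathcal G_{k+1}$ consist of the graphs with this table, and obtain $\mathcal P_{k+1}$ by splitting classes according to its rows. Then $|\mathcal G_{k+1}|\ge n^{-n|\mathcal P_k|}|\mathcal G_k|$.

We claim that the rows of two nodes $x,x'$ in one class of $\mathcal P_k$ differ by at most one in each entry. The argument is a standard balancing step, also used by Isaev et al. (2026). Suppose $\deg(x,Q)\ge\deg(x',Q)+2$. The two nodes have equal degrees into each class of $\mathcal P_{k-1}$. So some $Q'\in\mathcal P_k$, inside the same class of $\mathcal P_{k-1}$ as $Q$, has $\deg(x',Q')>\deg(x,Q')$.

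Transfer one unit from $x$ to $x'$ in column $Q$, and one unit back in column $Q'$. The new table still satisfies the constraints defining $\mathcal G_k$. The number of graphs with a given table is a product over unordered pairs of classes, and two factors change.

In either factor, fix everything except the division between $x$ and $x'$ of the other nodes adjacent to exactly one of them. A count $\binom{a+a'}{a}$ with $a>a'$ becomes $\binom{a+a'}{a-1}$. This is no smaller, and it is larger when $a\ge a'+2$. The new table is thus more frequent, a contradiction.

Consequently $|\mathcal P_{k+1}|\le|\mathcal P_k|2^{|\mathcal P_k|}$, and $\mathcal G_{2L+1}$ has probability $n^{-O_L(n)}$. Its graphs have identical colors through $2L+1$ rounds of refinement from $\mathcal P_0$. Since $uv$ is an edge, the first $L+1$ rounds determine, for nodes of $B_L$, their membership in $B_h$ and their labels. The next $L$ rounds determine the output. This completes the proof of Theorem 1. ∎

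### Proof of Theorem 2

Put $N=9b^{\tau+1}$, so that $N^2\le(n\log n)/20$. This bounds both the number of steps and the number of discovered nodes in processing $B_\tau$. By Lemma 2(a), there is no collision with probability at least $(1-2N/n)^N\ge n^{-1/5}$. Call this event $\mathcal T_2$. On it, $G[B_\tau]$ consists of two disjoint trees.

Conditioning first on a pair of half-edges joining $u$ and $v$, the same argument gives an event $\mathcal T_1$ of probability at least $n^{-6/5}$. On it, $uv$ is an edge and $G[B_\tau]$ is a tree.

If $\tau=h$, the output is constant on $\mathcal T_2$, and we are done. Otherwise the hypothesis implies $L\le h$. We use $\mathcal T_2$ if $D_T\le L$, and $\mathcal T_1$ if $D_T>L$. The latter case has $\tau=L<\min\{h,D_T\}$. So it remains to show that the output is constant on the chosen event.

Let $\mathbb T$ be, respectively, two infinite $r$-regular trees with roots $\tilde u,\tilde v$, or one such tree with adjacent roots. Choose a map $f:\mathbb T\to G$ that sends the roots to $u,v$ and is bijective on each neighborhood. On the chosen event, $f$ is an isomorphism from the radius-$\tau$ ball around the roots onto $G[B_\tau]$.

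Let $\tilde x$ be within distance $L$ of a root, let $x=f(\tilde x)$, and let $s\in\{u,v\}$. Projecting paths gives $\mathrm{Dist}(x,s)\le\mathrm{Dist}(\tilde x,\tilde s)$.

Suppose $\mathrm{Dist}(x,s)<D_T$. Follow the projected path from that root to $x$, and then a shortest path to $s$. This walk has length at most $L+D_T-1\le2\tau$ in the first case, and at most $2L+1=2\tau+1$ in the second. It therefore stays in $B_\tau$, so its lift ends at $\tilde s$. The two distances are then equal.

Thus $f$ preserves labels within distance $L$ of the roots. The output equals that of $\mathbb T$, which does not depend on $G$. ∎

### Proofs of the Corollaries

Corollary 1 is a union bound over fewer than $n^4$ choices of two pairs, using $P_{\rm fail}=O(n^{-8})$.

For Corollary 2, take $C_K\ge3M+4$. By Lemma 1, the output determines $|B_{3M+3}|$. In a connected graph this size is at least $\min\{(M+1)r,n\}$, so equal outputs exclude $\mathcal C$. Now apply parts (a) and (b) of Proposition 1.

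For Corollary 3, the graph has diameter at most two, so $B_h=V$ and $\chi^1$ determines $\psi^0$. The output thus determines $\Psi_{L-1}$. By Lemma 1(b), it determines the multiset of $\psi^k$-colors on $V$ for every $k\le L-3$.

Given these multisets, the colors of a node's non-neighbors follow by subtraction. By induction, equal outputs force equal outputs in the complements, with labels $(l_u,l_v)$, $D_T=1$, $h=\infty$ and depth $L-3$. The complements are uniform $\bar r$-regular graphs, and the reach is $\lfloor(L-2)/2\rfloor$. Theorem 1 gives the upper bounds.

Finally, suppose that $u,v$ lie in a clique component $Q$ of the complement. The four classes $\{u\}$, $\{v\}$, $Q\setminus\{u,v\}$ and $V\setminus Q$ then have fixed labels and fixed degrees into one another. The output is constant on this event, so $P_{\rm fail}\ge p_{n,\bar r}^2$. ∎
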